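# Optimization problems with nonconvex multiobjective generalized Nash constraints: KKT conditions for almost every quadratic perturbation of $C^3$ data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A leader optimizes over the weakly efficient equilibria of a generalized Nash game whose players have several nonconvex objectives and coupled, possibly shared, constraints. The leader's objective is locally Lipschitz, the leader's constraints are $C^1$, and the followers' data are $C^3$. We perturb the followers' objectives and the constraints by polynomials of degree at most two. For almost every perturbation, a Karush–Kuhn–Tucker (KKT) system with derivatives of order at most three holds at every local solution near which the followers' no-worse deviations are uniformly bounded. No calmness, constraint qualification or semialgebraicity is assumed, and the required smoothness does not depend on the dimensions. The same holds for efficient equilibria. An example shows that one weight vector and one adjoint vector per follower are insufficient on an open set of problems.

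**Keywords:** generalized Nash equilibrium problem, multiobjective optimization, bilevel programming, optimality conditions, monotone value function.

**AMS Subject classification:** 90C26, 90C29, 90C31, 90C46, 91A65.

## 1. Introduction

In many hierarchical models, the leader's decision is followed by a noncooperative game in which each player weighs several criteria. Guo [9] reformulated the convex case as a program with equilibrium constraints. For a single follower, optimality conditions based on scalarization were obtained in [5], and the effect of the weights on local solutions was examined in [6].

El-Yahyaoui and Lafhim [7] treated several nonconvex followers. Their Theorem 3 gives a first-order multiplier rule under a calmness-type condition, a normal-cone condition and Mangasarian–Fromovitz conditions at both levels. As stated, the normal-cone condition fails whenever some follower has two or more objectives (Remark 2). This raises the question of which multiplier rule holds for typical problems of this class.

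The question is delicate even for one scalar follower. The value function approach relies on partial calmness [18]. Mirrlees [15] and Ye and Zhu [19] added the follower's first-order conditions, and Ma et al. [14] added second-order conditions; a recent directional approach is given in [1]. Lower-level regularity at every leader decision cannot in general be obtained by perturbation [10]. The closest generic results we know are those of Jongen and Shikhman [12] and of Ke, Yao, Ye and Zhang [13]. The latter prove that partial calmness of a combined reformulation is generic. Both concern one scalar follower and a one-dimensional leader variable.

We have two aims. The first is a multiplier rule that needs no scalarization (Theorem 1). The second, and main, aim is to prove that it holds in KKT form for almost every quadratic perturbation, at all local solutions satisfying a boundedness hypothesis (Theorem 2). The dimensions and the numbers of followers and objectives are arbitrary, and the followers' data are arbitrary $C^3$ functions.

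We thus use three derivatives where [7] uses one, and boundedness replaces inner semicompactness. Example 1 shows that the terms of order two and three cannot be deleted from Theorem 2. Nor can that theorem be obtained by showing that the constraint qualification of Theorem 1 is generic: it may fail for all small perturbations (Remark 3).

Our method has two steps. We first rescale the followers' deviations along parabolas, a device familiar from second-order theory [2]. This gives a semi-infinite system, which we treat in the spirit of Jongen, Rückmann and Stein [11, 16]. We then show that localized value functions of the leader are monotone, up to a linear term, along an open cone of perturbations. The idea of obtaining multipliers almost everywhere from monotonicity is due to Clarke [4], who used it for right-hand sides of inequalities. The proof also gives a density statement for strict equilibria, related to the generic closure theorem of [8].

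Section 2 collects the tools. Section 3 describes deviations from an equilibrium. Section 4 contains the single-level reformulation, the optimality conditions and the examples.

## 2. Preliminaries

Norms are Euclidean unless stated otherwise, vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. We write $\operatorname{co}$ for the convex hull and $\partial_C$ for the Clarke subdifferential. We use four known facts.

$(\mathcal F_1)$ If $F$ is locally Lipschitz, then $\partial_CF(z)$ is nonempty, convex and compact. As $\delta\downarrow0$,
$$F(z+\delta e+o(\delta))\le F(z)+\delta\max_{\zeta\in\partial_CF(z)}\langle\zeta,e\rangle+o(\delta).$$

$(\mathcal F_2)$ (Motzkin's alternative.) A linear system $A\eta<b$ is solvable if and only if $\langle\lambda,b\rangle>0$ for every nonzero $\lambda\ge0$ with $A^\top\lambda=0$.

$(\mathcal F_3)$ Let $B$ be an $r\times m$ matrix of rank $\rho$, and fix an invertible $\rho\times\rho$ submatrix. Near $B$, the matrices of rank $\rho$ are the zeros of the corresponding Schur complement, which is a smooth submersion. They form a manifold of codimension $(r-\rho)(m-\rho)$, whose normal space at $B$ is $\{P:B^\top P=0,\ PB^\top=0\}$. The orthogonal projector onto the kernel is smooth on this manifold.

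$(\mathcal F_4)$ (Chabrillac and Crouzeix [3].) A real function on an open box in $\mathbb R^k$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.

## 3. Deviations from a weakly efficient generalized Nash equilibrium

The leader chooses $x\in\mathbb R^n$, and follower $v\in\{1,\dots,N\}$ chooses $y^v\in\mathbb R^{m_v}$. Put $z=(x,y^1,\dots,y^N)\in\mathbb R^d$, and let $E_v:\mathbb R^{m_v}\to\mathbb R^d$ be the inclusion of the block $y^v$.

Follower $v$ minimizes $f_k(z)$, $k\in S^v$, subject to $g_j(z)\le0$, $j\in J^v$. The sets $S^v$ are disjoint and have $s_v\ge1$ elements. The sets $J^v$ may overlap, and their union is $J$. All $f_k$ and $g_j$ are $C^3$ on $\mathbb R^d$. We write $c_i$ for either kind of function.

For a deviation $\xi\in\mathbb R^{m_v}$, define
$$h^v_k(z,\xi)=f_k(z+E_v\xi)-f_k(z)\quad(k\in S^v),\qquad h^v_j(z,\xi)=g_j(z+E_v\xi)\quad(j\in J^v).$$
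The set of *no-worse deviations* is $D^v(z)=\{\xi:h^v(z,\xi)\le0\}$.

**Definition 1.** A point $z$ with $g(z)\le0$ is

- a *weakly efficient equilibrium* if there are no $v$ and $\xi\in D^v(z)$ with $h_k^v(z,\xi)<0$ for all $k\in S^v$;
- an *efficient equilibrium* if there are no $v$ and $\xi\in D^v(z)$ with $h_k^v(z,\xi)<0$ for some $k\in S^v$;
- a *strict equilibrium* if $D^v(z)=\{0\}$ for all $v$.

Fix a weakly efficient equilibrium $\bar z$. Let $\bar J=\{j:g_j(\bar z)=0\}$ and $A^v=S^v\cup(J^v\cap\bar J)$. Let $B^v(z)$ be the matrix with rows $\nabla_{y^v}c_i(z)$, $i\in A^v$, and put
$$Q^v(z)[p,q]=\big(p^\top\nabla^2_{y^vy^v}c_i(z)\,q\big)_{i\in A^v},\qquad L^v=\ker B^v(\bar z).$$
When $B^v$ and $Q^v$ have no argument, they are evaluated at $\bar z$. We work on the set
$$M=\{z:\ g_j(z)=0\ \ (j\in\bar J),\quad \operatorname{rank}B^v(z)=\operatorname{rank}B^v\ \text{ for all }v\}.$$

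**Definition 2.** An *adjoint pair* $(\beta,P)$ consists of $\beta\in\mathbb R^{\bar J}$ and matrices $P^v$ of the same size as $B^v$, with $(B^v)^\top P^v=0$ and $P^v(B^v)^\top=0$. Denoting the rows of $P^v$ by $p_i^v\in L^v$, we set
$$\Lambda(\beta,P)=\sum_{j\in\bar J}\beta_j\nabla g_j(\bar z)+\sum_{v=1}^N\sum_{i\in A^v}\nabla^2c_i(\bar z)E_vp_i^v .$$
The point $\bar z$ is *regular* if $\Lambda$ is injective.

By $(\mathcal F_3)$, $M$ is locally the zero set of a $C^2$ map $\Psi$, made up of $(g_j)_{j\in\bar J}$ and Schur complements of the $B^v(z)$. The chain rule gives
$$\nabla\Psi(\bar z)^\top\nu=\Lambda(\beta,P).\tag{3.1}$$
Here $\nu\mapsto(\beta,P)$ is an isomorphism onto the adjoint pairs that depends only on the matrices $B^v$ and the chosen submatrices. At a regular point, $M$ is therefore a $C^2$ manifold with tangent space $T=(\operatorname{range}\Lambda)^\perp$.

Weak efficiency excludes $B^v\xi<0$. By $(\mathcal F_2)$,
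$$(B^v)^\top\lambda=0\quad\text{for some nonzero }\lambda\ge0.\tag{3.2}$$
Hence $\operatorname{rank}B^v\le|A^v|-1$, and the $v$th rank condition has codimension at least $m_v-|A^v|+1$. At a regular point this gives
$$\dim T\le\kappa(\bar z):=n+\sum_v(s_v-1)+\sum_v|J^v\cap\bar J|-|\bar J|.\tag{3.3}$$

**Definition 3.** A vector $\omega\in\mathbb R^d$ is a *deviation gradient* at $\bar z$ if, for some $v$, it has one of the following forms.

$(\mathcal D_1)$ $\omega=\nabla_z\langle\lambda,h^v\rangle(\bar z,\xi)$, where $\xi\in D^v(\bar z)\setminus\{0\}$, $\lambda\ge0$, $\lambda\ne0$, and
$$\langle\lambda,h^v(\bar z,\xi)\rangle=0,\qquad\nabla_\xi\langle\lambda,h^v\rangle(\bar z,\xi)=0.$$

$(\mathcal D_2)$ $\omega$ is the gradient at $\bar z$ of
$$z\mapsto\big\langle\lambda,B^v(z)q+\tfrac12Q^v(z)[p,p]\big\rangle+\langle\mu,B^v(z)p\rangle,$$
where $p\in L^v$, $q\in(L^v)^\perp$, $(p,q)\ne0$, $\lambda\ge0$, $\lambda\neq0$, $\mu\in\mathbb R^{A^v}$, and
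$$B^vq+\tfrac12Q^v[p,p]\le0,\qquad(B^v)^\top\lambda=0,\qquad\langle\lambda,Q^v[p,\cdot]\rangle+\langle\mu,B^v\cdot\rangle=0.$$

Positive multiples of deviation gradients are deviation gradients.

**Remark 1.** Terms $(\mathcal D_1)$ are those of the value function approach. Terms $(\mathcal D_2)$ come from the curves $\xi=tp+t^2q$ as $t\downarrow0$, and contain third derivatives only if $p\ne0$. That case cannot occur if each $p\in L^v\setminus\{0\}$ has a multiplier (3.2) with $\langle\lambda,Q^v[p,p]\rangle>0$. If $B^v\xi\le0$ forces $\xi=0$, then $P^v=0$ and follower $v$ contributes first derivatives only.

## 4. Necessary optimality conditions applying a parabolic rescaling

Let $F:\mathbb R^d\to\mathbb R$ be locally Lipschitz and let $G_i:\mathbb R^d\to\mathbb R$, $i\in I$, be finitely many $C^1$ functions. Denote by $\Omega_s$ and $\Omega_w$ the sets of strict and of weakly efficient equilibria that satisfy $G\le0$. We study
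$$\min F(z):\ z\in\Omega,\tag{P}$$
where $\Omega$ is any set with $\Omega_s\subset\Omega\subset\Omega_w$. The choice $\Omega=\Omega_w$ gives the problem of [7]. The efficient equilibria satisfying $G\le0$ are another admissible choice.

With $\bar I=\{i:G_i(\bar z)=0\}$, our optimality system is
$$\alpha_0\zeta+\sum_{i\in\bar I}\alpha_i\nabla G_i(\bar z)+\Lambda(\beta,P)=\omega_1+\dots+\omega_\ell .\tag{4.1}$$
Here $\zeta\in\partial_CF(\bar z)$, $\alpha_0\ge0$, $\alpha=(\alpha_i)\ge0$, $(\beta,P)$ is an adjoint pair, $\ell\ge0$, and $\omega_1,\dots,\omega_\ell$ are deviation gradients. No sign is imposed on $\beta$.

### 4.1. Single-level reformulation

Throughout this subsection, $\bar z\in\Omega_w$ is regular and all $D^v(\bar z)$ lie in the open ball of radius $R$. We restrict $M$ to a small neighborhood of $\bar z$ and set
$$\Omega_R=\{z:\ G(z)\le0,\ g(z)\le0,\ \text{no }D^v(z)\text{ contains a }\xi\text{ with }0<\|\xi\|<R\}.$$

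Fix $v$. For $z\in M$, let $U(z)$ be the orthogonal projector onto $\ker B^v(z)$. Decompose $\theta\in\mathbb R^{m_v}$ as $p+q$ with $p\in L^v$ and $q\perp L^v$, and put
$$\xi(z,t,\theta)=tU(z)p+t^2q .$$
For $t>0$, define
$$H_i^v(z,t,\theta)=\begin{cases}t^{-2}\,h_i^v(z,\xi(z,t,\theta)),&i\in A^v,\\ h_i^v(z,\xi(z,t,\theta)),&i\in J^v\setminus\bar J.\end{cases}$$
On $M$ we have $B^v(z)U(z)=0$, and $h_i^v(z,0)=0$ for $i\in A^v$. With $\hat\xi=U(z)p+tq$, Taylor's formula gives
$$H_i^v(z,t,\theta)=B_i^v(z)q+\int_0^1(1-\tau)\,Q_i^v(z+\tau tE_v\hat\xi)[\hat\xi,\hat\xi]\,d\tau\qquad(i\in A^v).\tag{4.2}$$
Thus $H^v$ extends to a $C^1$ map on $M\times\mathbb R\times\mathbb R^{m_v}$.

Put $\bar t=1+4R$ and
$$\Theta^v=\{(t,\theta):0\le t\le\bar t,\ \|p\|^2+\|q\|=1\},\qquad\varphi^v(z)=\min_{(t,\theta)\in\Theta^v}\max_iH_i^v(z,t,\theta).$$
The single-level constraint sets are
$$\Xi=\{z\in M:G(z)\le0,\ \varphi^v(z)\ge0\ \forall v\},\qquad\Xi^+=\{z\in M:G(z)<0,\ \varphi^v(z)>0\ \forall v\}.$$

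**Proposition 1.** *Near $\bar z$, one has $\Xi^+\subset\Omega_R\cap M\subset\Xi$ and $\Omega_w\cap M\subset\Xi$.*

*Proof.* Near $\bar z$ we have $\|U(z)p+tq\|\ge\frac12\|p+tq\|$. So $\theta\mapsto\xi(z,t,\theta)$ is an isomorphism for $t>0$. Every $\xi\neq0$ can therefore be written as $\xi(z,t,\theta)$ with $t>0$ and $\|p\|^2+\|q\|=1$. Under this normalization $\|\theta\|\ge\frac12$, so $\|\xi\|\ge t/4$ when $t\ge1$. Consequently,
$$\|\xi(z,t,\theta)\|<R\ \Longrightarrow\ t<\bar t.\tag{4.3}$$
A deviation $\xi\in D^v(z)$ with $0<\|\xi\|<R$ thus forces $\varphi^v(z)\le0$. Since $g\le0$ on $M$ near $\bar z$, the first inclusion follows.

Now suppose $\varphi^v(z)<0$. Then $H^v(z,t,\theta)<0$ for some $(t,\theta)\in\Theta^v$, and by continuity we may take $t>0$. This gives $\xi\ne0$ with $h^v(z,\xi)<0$ and $\|\xi\|\le\bar t+\bar t^2$. Hence $z\notin\Omega_w$. The compact shell $R\le\|\xi\|\le\bar t+\bar t^2$ misses $D^v(\bar z)$, so it misses $D^v(z)$ for $z$ near $\bar z$. Hence $z\notin\Omega_R$ as well. □

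Call $\lambda$ a *multiplier at* $(t,\theta)\in\Theta^v$ if, at $(\bar z,t,\theta)$,
$$H^v\le0,\quad\lambda\ge0,\quad\langle\mathbf 1,\lambda\rangle=1,\quad\langle\lambda,H^v\rangle=0,\quad\nabla_\theta\langle\lambda,H^v\rangle=0.$$
Let $\mathcal G_0$ be the set of the corresponding differentials $d_z\langle\lambda,H^v\rangle(\bar z,t,\theta)$, for all $v$. These are linear forms on $T$. Put
$$\mathcal G=\mathcal G_0\cup\{-\nabla G_i(\bar z)|_T:i\in\bar I\}.$$
Both sets are compact, possibly empty.

**Lemma 1.** *The restrictions to $T$ of the deviation gradients are exactly the positive multiples of the elements of $\mathcal G_0$.*

*Proof.* Let $t>0$. Divide the entries $\lambda_i$, $i\in A^v$, by $t^2$ to obtain $\tilde\lambda$, so that
$$\langle\lambda,H^v(z,t,\theta)\rangle=\langle\tilde\lambda,h^v(z,\xi(z,t,\theta))\rangle .$$
Since $\theta\mapsto\xi$ is an isomorphism, the multiplier conditions are those of $(\mathcal D_1)$ for $\tilde\lambda$, up to normalization. As the $\xi$-gradient vanishes, the differential in $z$ is $\nabla_z\langle\tilde\lambda,h^v\rangle|_T$. By (4.3), every $\xi\in D^v(\bar z)\setminus\{0\}$ occurs in this way.

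Let $t=0$. The entries of $\lambda$ outside $A^v$ vanish, because there $H_j^v=g_j(\bar z)<0$. By (4.2), the remaining components of $H^v$ are
$$B^v(z)q+\tfrac12Q^v(z)[U(z)p,U(z)p].$$
Stationarity in $q$ means $(B^v)^\top\lambda=0$. Stationarity in $p$ means that $\langle\lambda,Q^v[p,\cdot]\rangle$ vanishes on $L^v$, that is, it equals $-\langle\mu,B^v\cdot\rangle$ for some $\mu$. These two equations imply $\langle\lambda,H^v\rangle=0$. So the multiplier conditions are those of $(\mathcal D_2)$.

Let a dot denote differentiation along $e\in T$. From $B^v(z)U(z)p=0$ we get $B^v\dot Up=-\dot B^vp$. Hence $\langle\lambda,Q^v[p,\dot Up]\rangle=\langle\mu,\dot B^vp\rangle$, and the differential is
$$\langle\lambda,\dot B^vq+\tfrac12\dot Q^v[p,p]\rangle+\langle\mu,\dot B^vp\rangle=\langle\omega,e\rangle .$$
Finally, replacing $(p,q,\mu)$ by $(\sigma p,\sigma^2q,\sigma\mu)$ with $\sigma>0$ multiplies $\omega$ by $\sigma^2$. So the normalization of $(p,q)$ loses nothing. □

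The next lemma is uniform in the starting point, which will be essential for Theorem 2.

**Lemma 2.** *Let $u\mapsto z(u)$ be a $C^1$ chart of $M$ with $z(0)=\bar z$, and identify $T$ with the $u$-space. Suppose that $a(e)>0$ for all $a\in\mathcal G$. Then there is $\varepsilon>0$ such that*
$$z(u)\in\Xi,\quad\|u\|<\varepsilon,\quad0<\delta<\varepsilon,\quad\|e'-e\|<\varepsilon\quad\Longrightarrow\quad z(u+\delta e')\in\Xi^+.$$

*Proof.* The inequalities $G<0$ follow from the mean value theorem and continuity. Write $H^v$ and $\varphi^v$ as functions of $u$. If the claim fails, there are $v$, $u_k\to0$, $\delta_k\downarrow0$, $e_k\to e$ and $(t_k,\theta_k)\to(t,\theta)$ in $\Theta^v$ with
$$\varphi^v(u_k)\ge0,\qquad H^v(u_k+\delta_ke_k,t_k,\theta_k)\le0 .$$
Then $H^v(0,t,\theta)\le0$, and (4.3) gives $t<\bar t$.

Let $Z=\{i:H_i^v(0,t,\theta)=0\}$. By the hypothesis and $(\mathcal F_2)$, there is $\eta$ such that, at $(0,t,\theta)$,
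$$\langle\nabla_\theta H_i^v,\eta\rangle<\langle\nabla_uH_i^v,e\rangle\qquad(i\in Z).$$
Since $H^v$ is $C^1$, for $i\in Z$ and large $k$ we obtain
$$H_i^v(u_k,t_k,\theta_k+\delta_k\eta)=H_i^v(u_k+\delta_ke_k,t_k,\theta_k)+\delta_k\big(\langle\nabla_\theta H_i^v,\eta\rangle-\langle\nabla_uH_i^v,e\rangle+o(1)\big)<0.$$
The other components are negative by continuity.

Write $\theta_k+\delta_k\eta=\sigma_kp_k+\sigma_k^2q_k$, where $p_k\in L^v$, $q_k\perp L^v$, $\|p_k\|^2+\|q_k\|=1$ and $\sigma_k\to1$. By the definition of $H^v$, also $H^v(u_k,\sigma_kt_k,p_k+q_k)<0$. For large $k$ we have $\sigma_kt_k<\bar t$, so $\varphi^v(u_k)<0$. This is a contradiction. □

**Lemma 3.** *Let $\psi$ be Fréchet differentiable at $\bar z$, and suppose that $F+\psi\ge(F+\psi)(\bar z)$ on $\Omega_R\cap M$ near $\bar z$. Then (4.1), with $\zeta+\nabla\psi(\bar z)$ in place of $\zeta$, has a solution with $(\alpha_0,\alpha,\ell)\ne0$.*

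*Proof.* Let $\Delta$ be the set of restrictions to $T$ of the elements of $\partial_CF(\bar z)+\nabla\psi(\bar z)$. Suppose that $0$ is not in the compact set $\operatorname{co}(\Delta\cup-\mathcal G)$. By separation, there is $e\in T$ at which all forms in $\Delta$ are negative and all forms in $\mathcal G$ are positive. Proposition 1 and Lemma 2 give $z(\delta e)\in\Omega_R\cap M$ for small $\delta>0$. By $(\mathcal F_1)$, $F+\psi$ is smaller there than at $\bar z$, a contradiction.

So some convex combination of elements of $\Delta\cup-\mathcal G$ vanishes. The claim follows from the convexity of $\Delta$, Lemma 1 and $T^\perp=\operatorname{range}\Lambda$. □

### 4.2. Necessary optimality conditions

We consider two hypotheses at a point $\bar z\in\Omega_w$.

$(\mathcal H_1)$ There is $R$ such that $\|\xi\|<R$ for all $\xi\in D^v(z)$, all $v$ and all $z$ near $\bar z$.

$(\mathcal H_2)$ Every solution of (4.1) with $\alpha_0=0$ has $\alpha=0$, $(\beta,P)=0$ and $\ell=0$.

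Under $(\mathcal H_1)$, the sets $\Omega_R$ and $\Omega_s$ coincide near $\bar z$. Under $(\mathcal H_2)$, the point is regular. If, in addition, the sets $D^v(\bar z)$ are bounded, Lemma 1 gives $0\notin\operatorname{co}\mathcal G$, and so
$$\text{there is }e\in T\text{ with }a(e)>0\text{ for all }a\in\mathcal G.\tag{4.4}$$

**Theorem 1.** *Let $\bar z$ be a local solution of (P) that satisfies $(\mathcal H_1)$. Then (4.1) has a solution with $(\alpha_0,\alpha,\beta,P,\ell)\neq0$. If $(\mathcal H_2)$ holds, one can take $\alpha_0=1$ and $\ell\le\kappa(\bar z)$.*

*Proof.* If $\bar z$ is not regular, use a nonzero element of $\ker\Lambda$. Otherwise apply Lemma 3 with $\psi=0$. Under $(\mathcal H_2)$ we get $\alpha_0>0$ and normalize it to $1$.

Then $\zeta|_T$ is a nonnegative combination of the forms $\omega_l|_T$ and $-\nabla G_i(\bar z)|_T$. By Carathéodory's theorem for cones, $\dim T$ of them suffice. Choose $(\beta,P)$ again using $T^\perp=\operatorname{range}\Lambda$, and apply (3.3). □

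We now remove $(\mathcal H_2)$. To preserve simple constraints such as boxes, we allow any subset of the $G_i$ and $g_j$ to be declared *fixed*, subject to the following conditions.

$(\mathcal H_3)$ Wherever the fixed constraints hold, the gradients of the active ones are linearly independent.

$(\mathcal H_4)$ For each $v$, wherever the fixed constraints of follower $v$ hold, the $y^v$-gradients of the active ones are linearly independent.

Both conditions are void if nothing is fixed. All $f_k$ and all remaining constraints are called *free*. Let $\Pi$ be the finite-dimensional space of tuples $\pi=(\pi_i)$ of polynomials of degree at most two on $\mathbb R^d$, one for each free function. Problem $(P_\pi)$ is obtained by adding $\pi_i$ to the $i$th free function. The objective $F$ is not perturbed.

**Theorem 2.** *Let $F$ be locally Lipschitz, let $G$ be $C^1$, let $f$ and $g$ be $C^3$, and let the fixed constraints, if any, satisfy $(\mathcal H_3)$ and $(\mathcal H_4)$. Then, for all $\pi$ outside a Lebesgue null subset of $\Pi$, the following hold at every $\bar z\in\Omega_w(\pi)$ that satisfies $(\mathcal H_1)$ for $(P_\pi)$.*

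1. *The point $\bar z$ lies in the closure of $\Omega_s(\pi)$.*
2. *If $\bar z$ is a local minimizer of $F$ on a set between $\Omega_s(\pi)$ and $\Omega_w(\pi)$, then the system (4.1) for $(P_\pi)$ has a solution with $\alpha_0=1$ and $\ell\le\kappa(\bar z)$.*

If each follower has a bounded box among its fixed constraints, $(\mathcal H_1)$ is automatic, and the theorem covers every local solution.

*Proof.* Let $(\hat P)$ be the problem in which $\pi$ is an additional variable of the leader. It has the form and the smoothness of (P). At $(\bar z,\bar\pi)$ it has the same sets $D^v$, the same adjoint pairs and the same admissible data in Definition 3 as $(P_{\bar\pi})$ has at $\bar z$. The gradients in (4.1) merely acquire a $\pi$-component.

**Step 1: $(\hat P)$ satisfies $(\mathcal H_2)$ at every $(\bar z,\bar\pi)$ with $\bar z\in\Omega_w(\bar\pi)$.**

Take a solution of (4.1) for $(\hat P)$ with $\alpha_0=0$. We evaluate its $\pi$-component on suitable variations. Adding a constant to a free $G_i$, $i\in\bar I$, shows that $\alpha_i=0$.

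Next add to all free $f_k$ and $g_j$ the same polynomial
$$\chi(z)=K\|z-\bar z\|^2-\sum_v\langle\mathbf 1,B^v(y^v-\bar y^v)\rangle .$$
The left side of (4.1) gives $0$, since $\chi(\bar z)=0$ and $B^vp_i^v=0$. For a deviation gradient, let $\lambda^*$ be the sum of the $\lambda_i$ over the free indices. We have $\lambda^*>0$, since otherwise $\lambda$ would contradict $(\mathcal H_4)$ at $\bar z+E_v\xi$ or at $\bar z$.

A term $(\mathcal D_1)$ and a term $(\mathcal D_2)$ give, respectively,
$$\lambda^*\big(K\|\xi\|^2-\langle\mathbf 1,B^v\xi\rangle\big)\qquad\text{and}\qquad\lambda^*\big(K\|p\|^2-\langle\mathbf 1,B^vq\rangle\big).$$
If $p=0$, then $B^vq\le0$ and $B^vq\ne0$, so the second number is positive. In all other cases the numbers are positive for large $K$. There are finitely many terms, so $\ell=0$.

Adding arbitrary affine functions to a single free $c_i$ now shows that its entry $\beta_i$, if any, and its rows $p_i^v$ vanish. The equation $(B^v)^\top P^v=0$ and $(\mathcal H_4)$ then give $P=0$. Finally, the $z$-component of (4.1) and $(\mathcal H_3)$ show that the remaining $\alpha_i$ and $\beta_j$ vanish.

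**Step 2: for $\pi$ outside a null set $\Pi_0$, every point of $\Omega_w(\pi)$ is regular for $(P_\pi)$.**

There are finitely many maps $\Psi(z,\pi)$, one for each choice of $\bar J$ and of the submatrices in $(\mathcal F_3)$. Each is $C^2$ on the open set where these submatrices are invertible.

For such a map, consider the triples $(z,\pi,\nu)$ where $\Psi(z,\pi)=0$, $\Psi$ is a submersion at $(z,\pi)$, and $\nu$ is a unit vector in the target space of $\Psi$. They form a manifold of dimension $d+\dim\Pi-1$. On it, define the $C^1$ map
$$\Gamma(z,\pi,\nu)=\nabla_z\Psi(z,\pi)^\top\nu\in\mathbb R^d .$$
The zeros of $\Gamma$ at which $\Gamma$ is a submersion form a $C^1$ manifold of dimension $\dim\Pi-1$. Its projection to $\Pi$ is null. Make the same construction with $(g_j)_{j\in\bar J}$ in place of $\Psi$, and let $\Pi_0$ be the union of all these projections.

Suppose that $\bar z\in\Omega_w(\bar\pi)$ and $\Lambda(\beta,P)=0$ with $(\beta,P)\ne0$. By Step 1, the corresponding $\Psi$ is a submersion at $(\bar z,\bar\pi)$. After scaling, (3.1) gives a zero $(\bar z,\bar\pi,\nu)$ of $\Gamma$.

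If $P\ne0$, then $(B^v)^\top P^v=0$ and $(\mathcal H_4)$ provide a free index $i$ with $p_i:=\sum_{v:\,i\in A^v}E_vp_i^v\ne0$. Add $\frac12(z-\bar z)^\top X(z-\bar z)$ to $\bar\pi_i$, with $X$ symmetric. This leaves $g(\bar z)$ and all $B^v$ unchanged, and changes $\Gamma$ by $Xp_i$. Every vector of $\mathbb R^d$ has this form, so $\Gamma$ is a submersion at this zero.

If $P=0$, then $(\mathcal H_3)$ provides a free $j$ with $\beta_j\ne0$. Use the construction with $(g_j)_{j\in\bar J}$ and $\nu=\beta/\|\beta\|$. Adding $\langle b,z-\bar z\rangle$ to $\bar\pi_j$ leaves $g(\bar z)$ unchanged and changes $\Gamma$ by $\nu_jb$. Again $\Gamma$ is a submersion. In both cases $\bar\pi\in\Pi_0$.

**Step 3: localized value functions are differentiable almost everywhere.**

Fix an integer $R$, an active set $\bar J$ and the ranks of the matrices $B^v$. Let $\mathcal Z$ be the set of pairs $(z,\pi)$ such that $\pi\notin\Pi_0$ and $z\in\Omega_w(\pi)$ has this active set and these ranks and satisfies $(\mathcal H_1)$ with this $R$.

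There are countably many such sets $\mathcal Z$, and each is a Lindelöf space. It therefore suffices to fix $(z_0,\pi_0)\in\mathcal Z$ and to prove both assertions for all pairs of $\mathcal Z$ near it whose $\pi$-component lies outside a null set.

Apply Subsection 4.1 to $(\hat P)$ at $(z_0,\pi_0)$, and call the resulting sets $\hat M$, $\hat\Xi$ and $\hat\Xi^+$. By Step 2, $\nabla_z\Psi(z_0,\pi_0)$ is surjective. The implicit function theorem gives a chart of $\hat M$ of the form
$$(u,\pi)\mapsto(z(u,\pi),\pi),\qquad z(0,\pi_0)=z_0 .$$
By Step 1, there is a direction $e=(e_u,e_\pi)$ as in (4.4). That condition is open, so we may assume $e_\pi\ne0$. Subtracting from $u$ a linear function of $\pi-\pi_0$ that sends $e_\pi$ to $e_u$, we may also assume $e_u=0$.

Lemma 2 and Proposition 1 now give open balls $V_0\ni0$ and $W\ni\pi_0$, and an open convex cone $C\ni e_\pi$, with the following property. For $u\in V_0$ and $\pi,\pi'\in W$ with $\pi'-\pi\in C$,
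$$z(u,\pi)\in\Omega_w(\pi)\cup\Omega_R(\pi)\quad\Longrightarrow\quad z(u,\pi')\in\Omega_R(\pi').\tag{4.5}$$
Indeed, $(z(u,\pi),\pi)$ lies in $\hat\Xi$, so $(z(u,\pi'),\pi')$ lies in $\hat\Xi^+$.

Shrink the balls so that $F(z(u,\pi))$ is bounded on $V_0\times W$, with strict upper bound $\bar F$, and is Lipschitz there with constant $L_F$. For each open ball $V\subset V_0$ with rational center and radius, put
$$\vartheta_V(\pi)=\inf\Big(\{F(z(u,\pi)):u\in V,\ z(u,\pi)\in\Omega_R(\pi)\}\cup\{\bar F\}\Big).$$
This function is finite on $W$. By (4.5),
$$\vartheta_V(\pi')\le\vartheta_V(\pi)+L_F\|\pi'-\pi\|\qquad\text{whenever }\pi'-\pi\in C.$$
Choose a basis of $\Pi$ consisting of unit vectors in $C$, and let $\tau_l$ be the coordinates in this basis. Then $L_F\sum_l\tau_l-\vartheta_V$ is nondecreasing in each coordinate. By $(\mathcal F_4)$, there is a null set $\Pi_1\subset W$ outside which all the countably many $\vartheta_V$ are Fréchet differentiable.

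**Step 4: conclusion.**

Let $(\bar z,\bar\pi)\in\mathcal Z$ be near $(z_0,\pi_0)$, with $\bar\pi\notin\Pi_1$. It has the same active set and ranks, so it lies in $\hat M$, and the manifold attached to it is locally $\hat M$. Write $\bar z=z(\bar u,\bar\pi)$.

For each rational ball $V\subset V_0$ containing $\bar u$, (4.5) gives
$$\vartheta_V(\bar\pi+\delta e_\pi)\le F(z(\bar u,\bar\pi+\delta e_\pi))\qquad\text{for small }\delta>0.$$
Since $\vartheta_V$ is continuous at $\bar\pi$, we get $\vartheta_V(\bar\pi)\le F(\bar z)<\bar F$. Thus $z(V,\bar\pi)$ meets $\Omega_R(\bar\pi)$ for arbitrarily small $V$. By $(\mathcal H_1)$, this proves assertion 1.

Let $\bar z$ be a local minimizer as in assertion 2. For small $V$, all points competing in $\vartheta_V(\bar\pi)$ lie in $\Omega_s(\bar\pi)$ and near $\bar z$. Hence $\vartheta_V(\bar\pi)=F(\bar z)$. The function
$$(z,\pi)\mapsto F(z)-\vartheta_V(\pi)$$
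therefore vanishes at $(\bar z,\bar\pi)$. By definition, it is nonnegative at all nearby $(z,\pi)\in\hat M$ with $z\in\Omega_R(\pi)$.

Apply Lemma 3 to $(\hat P)$ at $(\bar z,\bar\pi)$ with $\psi=-\vartheta_V$. Step 1 forces $\alpha_0>0$. Since $\psi$ does not depend on $z$, the $z$-component of the resulting equation is (4.1) for $(P_{\bar\pi})$, and we normalize it to $\alpha_0=1$. The point $\bar z$ is regular by Step 2, so the last paragraph of the proof of Theorem 1 gives $\ell\le\kappa(\bar z)$. □

When the followers' multipliers are unique and strictly complementary, the system (4.1) loses no first-order information.

**Proposition 2.** *Let $F$ be $C^1$ and let $\bar z\in\Omega$ satisfy $(\mathcal H_1)$ and $(\mathcal H_2)$. Suppose that each $\ker(B^v)^\top$ is spanned by a vector with positive entries, and that for each $v$ and $\xi$ the multiplier in $(\mathcal D_1)$ is unique up to scaling. Then (4.1) has a solution with $\alpha_0=1$ if and only if $\langle\nabla F(\bar z),e\rangle\ge0$ for all $e$ in the contingent cone of $\Omega$ at $\bar z$.*

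*Proof.* Let $z_k\in\Omega_w$ tend to $\bar z$. Normalized multipliers (3.2) at $z_k$, extended by zeros to $A^v$, converge to a positive vector. So for large $k$ all constraints in $\bar J$ are active at $z_k$ and $\operatorname{rank}B^v(z_k)=|A^v|-1$. Thus $z_k\in M$.

Let $z_k=z(\delta_ke_k)$ with $\delta_k\downarrow0$ and $e_k\to e$. Clearly $\langle\nabla G_i(\bar z),e\rangle\le0$ for $i\in\bar I$. Suppose $a(e)<0$ for some $a\in\mathcal G_0$ arising from $(t,\theta)\in\Theta^v$. The multiplier there is unique. So $(\mathcal F_2)$ gives $\eta$ with $\langle\nabla_\theta H_i^v,\eta\rangle+\langle\nabla_uH_i^v,e\rangle<0$ for all vanishing components. Then $H^v(z_k,t,\theta+\delta_k\eta)<0$ for large $k$. After increasing $t$ slightly if $t=0$, this contradicts $z_k\in\Omega_w$.

Hence the contingent cone lies in $\{e\in T:a(e)\ge0\ \forall a\in\mathcal G\}$. The reverse inclusion follows from (4.4), Lemma 2, Proposition 1 and the closedness of the contingent cone. The convex cone generated by $\mathcal G$ is closed, because $\mathcal G$ is compact and $0\notin\operatorname{co}\mathcal G$. The bipolar theorem and Lemma 1 complete the proof. □

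**Remark 2.** Hypothesis $(\mathcal R_2)$ of [7] concerns $t=\max_vs_v$ sets $\Omega_1,\dots,\Omega_t$ in the variables $(x,y,w)$, where $w$ collects the weights. It requires normals to these sets that sum to zero to vanish. All the sets lie in the hyperplane $\sum_kw_k^1=1$, so both unit normals of that hyperplane are normal to each of them. Hence $(\mathcal R_2)$ fails whenever $t\ge2$.

The rule in [7] also uses at least $n+1$ lower-level points for each of its $\sum_vs_v$ scalarized problems. If no active constraint is shared, the KKT systems of Theorems 1 and 2 use at most $n+\sum_v(s_v-1)$ deviation gradients in total.

**Remark 3.** Hypothesis $(\mathcal H_2)$ need not hold for almost every $\pi$. By Whitney's construction [17], there is $\gamma\in C^3(\mathbb R^4)$ whose critical values contain an interval around $0$. Take $x=(x_0,x')\in\mathbb R\times\mathbb R^4$, no constraints, and one follower with objective
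$$f=y^2(y^2-1)^2+x_0y+\gamma(x')y^2 .$$
Write a small perturbation as $\pi=b_0(x)+b_1(x)y+b_2y^2$, with $b_1$ affine. Choose a critical point $x'$ with $\gamma(x')=-b_2$, and then $x_0$ with $x_0+b_1(x)=0$. The point $(x,0)$ lies in $\Omega_w(\pi)$, and the deviations $\xi=\pm1$ give opposite deviation gradients. So $(\mathcal H_2)$ fails there.

The following examples show that the main features of (4.1) are needed.

**Example 1.** Take no constraints, one follower with $f=y^4+x_1y^2+x_2y$, and $F=x_1+3y^2$. Write a small $\pi$ as in Remark 3. At a stationary point $y$ of the perturbed objective $f_\pi(x,\cdot)$,
$$f_\pi(x,y')-f_\pi(x,y)=(y'-y)^2\big((y'+y)^2+2y^2+x_1+b_2\big).$$
So $y$ is a global minimizer if and only if $x_1+b_2+2y^2\ge0$. The leader's solution is given by $y=0$, $x_1=-b_2$ and $x_2+b_1(x)=0$.

There $\nabla F=(1,0,0)$, $D^1(\bar z)=\{0\}$ and $L^1=\mathbb R$. The range of $\Lambda$ is spanned by $(\partial_{x_1}b_1,\,1+\partial_{x_2}b_1,\,0)$ and does not contain $\nabla F$. So a term $(\mathcal D_2)$ with $p\neq0$ is needed for every small $\pi$. Taking $p=\lambda=1$ and $\mu=0$ gives $\omega=\nabla F$.

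Likewise, the second-order term $\Lambda$ is needed for every small $\pi$ when $f=(y-x)^2$ and $F=x^2+(y-2)^2$. In that case there are no deviation gradients, and $\nabla F\ne0$ at the solution.

**Example 2.** Take one follower with $y=(y_0,y_1,y_2)$ and the fixed constraint $\|y\|^2\le1$, and let $x=(x^+,x^-)\in\mathbb R^3\times\mathbb R^3$. The follower has six linear objectives
$$\pm y_2-3y_0,\qquad\pm3y_1\pm y_2-18y_0,$$
and two further objectives
$$f_\pm=\langle x^\pm,y\rangle+Q_\pm(y),\qquad Q_\pm(y)=(25+\tau)y_0^2-(y_1\mp y_0)^2-y_2^2 .$$
The linear objectives are all nonpositive exactly on the cone $C$ generated by the two bases
$$V_\pm=\{(1,\pm5,3),\ (1,\pm5,-3),\ (1,\pm6,0)\}.$$
For $a=(a^+,a^-)\in\mathbb R^6$, define a norm and a linear form by
$$\|a\|_*=\sum_\pm\sum_{p\in V_\pm}|\langle a^\pm,p\rangle|,\qquad\sigma(a)=\sum_\pm\sum_{p\in V_\pm}\langle a^\pm,p\rangle .$$
Choose $K\ge1$ with $|\langle a^\pm,p\rangle|\le K\|a\|_*$ for all $p\in V_+\cup V_-$, and put $\tau=1/(48K)$. Let $a(z)=(\nabla_yf_+(z),\nabla_yf_-(z))$ and $F(z)=\sigma(a(z))+\|y\|^2$. We record two facts.

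(a) We have $\max(Q_+,Q_-)>0$ on $C\setminus\{0\}$. Indeed, $Q_\pm$ is concave on the plane $y_0=1$, and it is positive on $V_\pm$ and at $(1,0,3)$ and $(1,0,-3)$.

(b) If $\|a\|_*=1$ and $\sigma(a)\le\frac12$, then some $\xi\in\operatorname{int}C$ satisfies $\langle a^\pm,\xi\rangle+Q_\pm(\xi)<0$ for both signs. Indeed, one of the six terms of $\sigma(a)$ is at most $-\frac1{24}$, say the term with $p\in V_+$. Since $Q_+(p)=\tau$ and $Q_-(p)\le\tau-20$, both inequalities hold at $\xi=Kp$, and hence at nearby interior points. By compactness, finitely many vectors $\xi$ serve all such $a$ with a uniform margin.

Now replace $F$ and the eight objectives by $C^3$ functions within distance $\varepsilon$ of them in the $C^2$ norm on $\{\|x\|\le1,\|y\|\le1\}$, and define $a(z)$ from the new objectives. For small $\varepsilon$, Taylor's formula gives the following on a fixed neighborhood of $0$. By (a), every point with $a(z)=0$ is a strict equilibrium. By (b), applied to the deviation $\|a(z)\|_*\,\xi$, every weakly efficient equilibrium satisfies $\sigma(a(z))\ge\frac12\|a(z)\|_*$.

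In the local coordinates $(a,y)$, the function $F$ is $C^1$-close to $\sigma(a)+\|y\|^2$. At feasible points, therefore,
$$F(a,y)\ge F(0,y)+\sigma(a)-\tfrac14\|a\|_*\ge F(0,y).$$
A minimizer of $F(0,\cdot)$ on a small fixed ball is interior for small $\varepsilon$. It gives a local solution $\bar z$ with $D^1(\bar z)=\{0\}$, so no term $(\mathcal D_1)$ is available.

Replacing the follower by its first-order conditions, with one multiplier $\lambda$ as in (3.2) and one adjoint vector $p\in\mathbb R^3$, leads to the equation
$$\nabla F(\bar z)=\sum_k\lambda_k\nabla^2f_k(\bar z)E_1p .\tag{4.6}$$
Since $a(\bar z)=0$ and $(1,0,0)$ is a descent direction for the first six objectives, only $\lambda_+$ and $\lambda_-$ can be nonzero. Normalize their sum to $1$.

View the $x$-component of (4.6) as a $2\times3$ matrix. The right side has rows $\lambda_\pm p+O(\varepsilon\|p\|)$, and the left side has rows $(3,\pm16,0)+O(\varepsilon)$. So $p$ is bounded, and a fixed matrix of rank two lies within $O(\varepsilon)$ of a matrix of rank at most one. This is impossible for small $\varepsilon$.

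Thus (4.6) fails on an open set of problems. By contrast, at the solution $\bar z=0$ of the unperturbed problem, (4.1) holds with $\alpha_0=1$ and two terms $(\mathcal D_2)$. They have $p=0$, $q=(3,\pm16,0)$ and $\lambda$ equal to the unit vector for $f_\pm$.

## 5. Conclusions

For followers with $C^3$ data, we obtained a KKT system that holds, after almost every quadratic perturbation, at all local solutions satisfying $(\mathcal H_1)$. It covers any number of nonconvex multiobjective followers, shared constraints, and both weakly efficient and efficient equilibria. Its third-order terms are needed for the perturbations considered here. We do not know whether they can be removed by using perturbations of higher degree and also perturbing $F$.
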